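\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\g}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ad}{ad}

\title{Conditional transportation inequalities and Lipschitz It\^o maps for
equations driven by a fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic differential equation with $C_b^\infty$ coefficients,
on $\R^d$ or on a compact manifold, driven by a fractional Brownian motion with
Hurst parameter $H>1/2$. The noise vector fields satisfy a uniform H\"ormander
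condition. We ask when the law of the solution, given the past of the noise,
satisfies Talagrand's $T_2$ inequality for the uniform metric with a non-random
constant. For Brownian noise it always does. For $H>1/2$ we prove that it does
if and only if the noise fields generate a finite-dimensional Lie algebra of
compact type. The same condition characterizes the global Lipschitz continuity
of the It\^o map along the Cameron--Martin space, and the validity of the
Girsanov coupling estimate. On $\R^d$ it means that a Lamperti transform makes
the noise additive. For equations without drift, we also characterize the
globally Lipschitz It\^o maps with no non-degeneracy assumption.
\end{abstract}

\section{Introduction}

Let $B^H=(B^H_s)_{s\in[0,T]}$ be a fractional Brownian motion (fBm) in $\R^m$
with Hurst parameter $1/2<H<1$. Given vector fields
$b,\sigma_1,\dots,\sigma_m$ on $\R^d$, we study the equation
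\begin{equation}\label{eds}
X_s=x+\int_0^s b(X_u)\dd u+\sum_{j=1}^m\int_0^s\sigma_j(X_u)\dd B^{H,j}_u,
\qquad s\in[0,T].
\end{equation}
The integrals are Young integrals, so the equation can be solved for each
sufficiently regular driving path $w$ (see \cite{fv,nr}). We write $X(w)$ for
the solution and call $w\mapsto X(w)$ the It\^o map.

A probability measure $\mu$ on a metric space $(E,d)$ satisfies Talagrand's
inequality $T_2(C)$ if, for every probability measure $\nu$,
\[
W_2(\mu,\nu)^2:=\inf_\pi\iint d(y,z)^2\dd\pi(y,z)\le 2C\,\mathbf H(\nu|\mu).
\]
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and $\mathbf H$ is the
relative entropy. In this paper $E$ is a space of continuous paths with the
uniform metric $d_\infty$.

For Brownian diffusions with bounded Lipschitz coefficients, $T_2$ was proved
by Djellout, Guillin and Wu \cite{dgw} for the $L^2$ metric and by \"Ust\"unel
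\cite{u} for $d_\infty$. Their method is to couple two solutions whose noises
differ by a Girsanov drift. Saussereau \cite{s} carried it over to
\eqref{eds} in two cases: additive noise, and scalar elliptic equations, which
a Lamperti transform reduces to the additive case. His proofs rest on global
Lipschitz estimates for the It\^o map, in H\"older norm for $T_1$ and along the
Cameron--Martin space for $T_2$. For general multiplicative noise the known
Lipschitz constants depend on the driving path \cite{cll,hn}, and Riedel
\cite{r} deduced $T_{2-\eps}$ from estimates of this kind. Varvenne \cite{v}
obtained large-time concentration for additive noise. Recently, Bayraktar and
Lim \cite{bl} proved adapted transportation inequalities for fractional
equations, again in the scalar additive and scalar elliptic cases.

The estimates of \cite{s} do not depend on the path of the noise. They
therefore give more than is stated there: the law of $X$ \emph{given the noise
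up to a time $t$} satisfies $T_2$ with a non-random constant. Conditional
bounds of this kind are the input of Marton's tensorization argument
\cite{dgw,ma} and of the martingale method of \cite{v}. For Brownian
diffusions they follow from the Markov property. Which fractional equations
have them? Is there any example which is not additive in suitable coordinates?
To our knowledge these questions have not been considered.

We answer them for $C_b^\infty$ coefficients, on $\R^d$ or on a compact
manifold, under a uniform H\"ormander condition on $\sigma_1,\dots,\sigma_m$.
The conditional $T_2$ inequality holds exactly when these fields generate a
finite-dimensional Lie algebra of compact type. A conditional Poincar\'e
inequality at one time $t\in(0,T)$, for one initial point, already forces this
structure. So does the Girsanov coupling estimate. On $\R^d$, the fields must
then commute and there is a Lamperti transform. On compact manifolds there are
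non-commutative examples, such as random rotations of a sphere. For equations
without drift we also determine, with no non-degeneracy assumption, when each
of the two Lipschitz estimates of \cite{s} holds. The two answers are
different.

The closest earlier results linking the It\^o map to the Lie algebra of the
fields are those of Doss \cite{doss} and Sussmann \cite{su2} on commuting
fields, and of Yamato \cite{y} on nilpotent algebras. The sufficiency of our
condition is elementary. It uses the orthogonality of the adjoint action, as
does the analysis of Brownian paths on a compact group \cite{gross}. The main
work is the necessity. Because of the memory of $B^H$, a suitable past makes
the predicted future close to any given path. Fast predicted paths let the
uniform metric see the whole group generated by the flows of the $\sigma_j$.
We deduce from the Poincar\'e inequality that this group is uniformly
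equicontinuous, and we then apply the Montgomery--Zippin theorem.

Section~\ref{main} contains the statements and Section~\ref{appli} gives
consequences and examples. The deterministic arguments are collected in
Section~\ref{det}, and the theorems are proved in Section~\ref{proofs}.
Section~\ref{scope} comments on their scope. The Appendix proves a density
lemma for the predictions of an fBm.

\section{Main results}\label{main}

Let $W$ be a Brownian motion in $\R^m$ with completed filtration $(\F_t)$, and
put $\alpha=H-1/2$. We use the representation (see \cite{n})
\[
B^H_u=\int_0^uK_H(u,s)\dd W_s,\qquad
K_H(u,s)=c_Hs^{-\alpha}\int_s^u(r-s)^{\alpha-1}r^\alpha\dd r .
\]
The Cameron--Martin space $\mathcal H_H$ consists of the paths
$h=\mathcal K_H\rho:=\int_0^\cdot K_H(\cdot,s)\rho_s\dd s$ with
$\rho\in L^2(0,T;\R^m)$, and $\|h\|_H=\|\rho\|_{L^2}$. We fix
$\beta\in(1/2,H)$. The space of $\beta$-H\"older paths from $[0,T]$ to $\R^m$
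is denoted by $C^\beta$, and its seminorm by $\|\cdot\|_\beta$. We write
$\PP_x^t$ for the conditional law of $(X_s)_{s\in[0,T]}$ given $\F_t$.

We say that a measure $\mu$ on path space satisfies the Poincar\'e inequality
$P(C)$ if
\[
\Var_\mu\varphi(\gamma_{s_1},\dots,\gamma_{s_k})\le
C\int\Bigl(\sum_{i=1}^k|\nabla_i\varphi(\gamma_{s_1},\dots,\gamma_{s_k})|\Bigr)^2
\dd\mu(\gamma)
\]
for all times $s_1,\dots,s_k$ and all $\varphi\in C_c^\infty((\R^d)^k)$. The
sum on the right is the length of the gradient for the metric $d_\infty$.

The assumptions on the coefficients are the following.
\begin{enumerate}
\item[(H1)] The fields $b,\sigma_1,\dots,\sigma_m$ belong to $C_b^\infty$:
they are bounded, as are their derivatives of all orders.
\item[H2(a)] The fields are tangent to a set $M\ni x$, which is either $\R^d$
or a compact connected submanifold of $\R^d$, of positive dimension and
without boundary.
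\item[H2(b)] There exist $c>0$ and finitely many fields $V_i$, taken among
$\sigma_1,\dots,\sigma_m$ and their iterated brackets, such that
\[
\sum_i\langle V_i(y),v\rangle^2\ge c|v|^2,\qquad y\in M,\ v\in T_yM.
\]
\end{enumerate}
Let $G$ be the group of diffeomorphisms generated by the flows
$e^{r\sigma_j}$, $r\in\R$, $1\le j\le m$, and let $O=Gx$ be the orbit of $x$.
Under (H2) we have $O=M$. We denote by $\g$ the Lie algebra generated by the
restrictions of $\sigma_1,\dots,\sigma_m$ to $O$. We say that $\g$ is of
\emph{compact type} if it is finite-dimensional and has a scalar product for
which all the maps $\ad Y=[Y,\cdot\,]$, $Y\in\g$, are skew-symmetric.
Finite-dimensional abelian algebras are of compact type.

\begin{theo}\label{th1}
Let $1/2<H<1$ and $T>0$, and assume $\mathrm{(H1)}$ and $\mathrm{(H2)}$. The
following statements are equivalent, the constants $K$ and $C$ being
non-random.
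\begin{enumerate}
\item[(a)] The Lie algebra $\g$ is of compact type.
\item[(b)] There exists $K$ such that
$d_\infty(X(w+h),X(w))\le K\|h\|_H$ for all $w\in C^\beta$ and
$h\in\mathcal H_H$.
\item[(c)] There exists $C$ such that, for every square-integrable predictable
process $\rho$,
\[
\E\,d_\infty\bigl(X(B^H+\mathcal K_H\rho),X(B^H)\bigr)^2\le
C\,\E\int_0^T|\rho_s|^2\dd s .
\]
\item[(d)] There exists $C$ such that, for every $t\in[0,T)$, the measure
$\PP_x^t$ almost surely satisfies $T_2(C)$ for $d_\infty$.
\item[(e)] There exist $C$ and one time $t\in(0,T)$ such that $\PP_x^t$ almost
surely satisfies $P(C)$.
\end{enumerate}
When they hold, $\PP_x^t$ almost surely satisfies $T_2(C_{T-t})$ with
\begin{equation}\label{constant}
C_\tau=K^2e^{2\Lambda\tau}\tau^{2H}.
\end{equation}
In \eqref{constant}, $K$ and $\Lambda\ge0$ depend only on $M$ and the
coefficients, and $\Lambda=0$ if $b=0$.
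\end{theo}

Condition (a) does not involve $b$, $T$, $H$ or the choice of $x\in M$, so the
other conditions do not depend on them either. Statement (c) is the estimate
on which the Girsanov proof of $T_2$ is based. Statements (d) and (e) concern
only the conditional laws and do not refer to any particular coupling. When
$H=1/2$, statements (c), (d) and (e) hold for all coefficients satisfying (H1),
by the usual It\^o estimates, \cite{u} and the Markov property.

On the whole space only the abelian case can occur.

\begin{theo}\label{th2}
Under the assumptions of Theorem~\ref{th1}, suppose that $M=\R^d$. Then
$\mathrm{(a)}$--$\mathrm{(e)}$ are also equivalent to each of the following
statements.
\begin{enumerate}
\item[(f)] The fields $\sigma_1,\dots,\sigma_m$ commute.
\item[(g)] There is a smooth bi-Lipschitz diffeomorphism $F$ of $\R^d$ such
that each $DF\,\sigma_j$ is constant and $DF\,b$ is Lipschitz.
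\item[(h)] There exists $K$ such that
$d_\infty(X(w),X(\tilde w))\le K\|w-\tilde w\|_\beta$ for all
$w,\tilde w\in C^\beta$.
\end{enumerate}
\end{theo}

When there is no drift, the two Lipschitz properties can be characterized
without (H2).

\begin{theo}\label{th3}
Let $1/2<\beta<H<1$, $T>0$ and $x\in\R^d$. Assume $\mathrm{(H1)}$ and $b=0$.
Then $\mathrm{(b)}$ holds if and only if $\g$ is of compact type, and
$\mathrm{(h)}$ holds if and only if $\g$ is abelian.
\end{theo}

\section{Concentration given the past and examples}\label{appli}

Suppose that the conditions of Theorem~\ref{th1} hold. Since $T_2$ implies
$T_1$, and hence Gaussian concentration \cite{dgw}, every $1$-Lipschitz
function $V$ satisfies the conditional Hoeffding-type inequality
\[
\PP\Bigl(\frac1{T-t}\int_t^T\bigl[V(X_s)-\E(V(X_s)|\F_t)\bigr]\dd s>r
\Bigm|\F_t\Bigr)\le\exp\Bigl(-\frac{r^2}{2C_{T-t}}\Bigr),\qquad r>0.
\]
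This bounds the error of a forecast whatever the observed past may be.

\subsection*{Equations on $\R^d$}

Let $m=d$, and suppose that the matrix $\sigma=(\sigma_1,\dots,\sigma_d)$ has a
bounded inverse. Its columns commute exactly when the rows of $\sigma^{-1}$ are
closed one-forms. Under (H1), the conditional $T_2$ inequality therefore holds
if and only if $\sigma^{-1}$ is a Jacobian matrix. This is automatic when
$d=m=1$, which is the nonlinear case of \cite{s}.

A scalar equation with two noises can already fail. Consider
\[
\mathrm dX_s=\cos(X_s)\dd B^{H,1}_s+\sin(X_s)\dd B^{H,2}_s .
\]
For $H=1/2$ the solution is a standard Brownian motion. The bracket of the two
fields equals $1$, so for $H>1/2$ all of (a)--(h) are false.

\subsection*{Equations on compact manifolds}

On the unit sphere of $\R^3$, take $b=0$ and $\sigma_j(y)=e_j\times y$,
$j=1,2,3$, cut off away from the sphere. Then $\g=\mathfrak{so}(3)$ is of
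compact type but not abelian. Thus (b)--(e) hold, with a $T_2$ constant
proportional to $(T-t)^{2H}$ for all $T$, while (h) fails. No change of
variables makes this noise additive.

There are also topological obstructions. If (a) holds and $(Y_i)$ is an
orthonormal basis of $\g$, then $\sum_iY_i\otimes Y_i$ is the inverse of a
Riemannian metric on $M$ for which the $\sigma_j$ are Killing fields. A closed
orientable surface of genus at least two has no non-zero Killing field. On
such a surface, (b)--(e) fail for every equation satisfying (H1) and (H2).

\section{Deterministic equations and the group of the noise fields}\label{det}

Throughout this section we assume (H1). We use the following standard facts
about Young equations \cite{fv,hn}. For a continuous path $w$ of finite
$p$-variation with $p<2$, the equation defines a flow of diffeomorphisms, which
preserves $M$ under H2(a). The solution depends continuously on the initial
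point and, in $p$-variation, on the driver $s\mapsto(s,w_s)$. It also converges
when the coefficients converge in $C^\infty_{\rm loc}$ with uniform bounds.
Finally, for $f\in C_b^\infty$ and $0\le s<u\le T$,
\begin{equation}\label{young}
\begin{gathered}
\|X(w)\|_\beta\le c\,(1+\|w\|_\beta)^{1/\beta},\\
\Bigl|f(X_u)-f(X_s)-\sum_j\sigma_jf(X_s)(w^j_u-w^j_s)\Bigr|
\le c_f\,(1+\|w\|_\beta)^{1+1/\beta}(u-s).
\end{gathered}
\end{equation}
The second bound follows from the first by Young's inequality, since
$2\beta>1$.

We also need two results from control theory. The first is the orbit theorem
\cite{su1}: $O$ is a connected immersed submanifold, and $T_yO$ is spanned by
the vectors $(g_*\sigma_j)(y)$, $g\in G$. Choose fields $Y_1,\dots,Y_n$ of the
form $g_*\sigma_j$ which give a basis of $T_yO$. Their flows lie in $G$. Put
$g_r=e^{r_1Y_1}\circ\dots\circ e^{r_nY_n}$. The map $r\mapsto g_r(y)$ has a
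smooth local inverse $z\mapsto r(z)$, and we set
\begin{equation}\label{section}
A_y(z)=Dg_{r(z)}(y):T_yO\to T_zO .
\end{equation}
This is a smooth family of isomorphisms, defined for $z$ near $y$. Each of them
is the differential of an element of $G$.

The second result is Chow's theorem, in the form given by its usual proof
(\cite{abb}, Section~3.2). Let $U_1,\dots,U_q$ be smooth fields which, together
with their iterated brackets, span the tangent space at $y$. Then for every
$\eps>0$ there exist a map
\begin{equation}\label{chow}
\Psi(r)=e^{r_1U_{i_1}}\circ\dots\circ e^{r_NU_{i_N}}(y)
\end{equation}
and a point $r^*$ with $\sum_i|r_i^*|<\eps$ such that $\Psi(r^*)=y$ and $\Psi$
is a submersion at $r^*$.

\begin{prop}\label{lip}
Suppose that $\g$ is of compact type, and that either $\mathrm{(H2)}$ holds or
$b=0$. There exist $K$ and $\Lambda\ge0$, depending only on $O$ and the
coefficients, such that
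\[
|X_u(w+h)-X_u(w)|\le K\int_0^ue^{\Lambda(u-s)}|h'_s|\dd s
\]
for all $w\in C^\beta$ and all absolutely continuous $h$. If $b=0$, then
$\Lambda=0$.
\end{prop}

\begin{proof}
By approximation we may take $w$ and $h$ smooth. Let $J_{s,u}$ be the Jacobian
of the flow along $X=X(w)$. The derivative of $X_u$ in the direction $h$ is
\begin{equation}\label{duhamel}
\sum_j\int_0^uJ_{s,u}\sigma_j(X_s)\dd h^j_s .
\end{equation}
It is enough to bound the integrand by a multiple of $e^{\Lambda(u-s)}$,
uniformly in $w$.

Let $(Y_i)$ be an orthonormal basis of $\g$, represented by $C_b^\infty$ fields
on $\R^d$. The solution stays in the closure of $O$, where the linear relations
of $\g$ remain valid. Fix a unit covector $\xi$, and put $\xi_s=\xi J_{s,u}$
and $e(s)=\sum_i(\xi_sY_i(X_s))^2$. Then
\[
e'(s)=2\sum_i\xi_sY_i(X_s)\;
\xi_s\Bigl([b,Y_i]+\sum_j(w^j_s)'[\sigma_j,Y_i]\Bigr)(X_s).
\]
The terms containing $w'$ cancel, because each $\ad\sigma_j$ is
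skew-symmetric. If $b=0$, then $e$ is constant. Under (H2), $e(s)$ dominates a
multiple of the squared norm of $\xi_s$ on $T_{X_s}M$, and the fields
$[b,Y_i]$ are bounded and tangent to $M$. Hence $|e'|\le2\Lambda e$. In both
cases
\[
|\xi J_{s,u}\sigma_j(X_s)|\le c\,e(s)^{1/2}
\le c\,e^{\Lambda(u-s)}e(u)^{1/2}\le c'e^{\Lambda(u-s)}.\qedhere
\]
\end{proof}

The converse statements will be reduced to the following classical
observation.

\begin{lemma}\label{bounded}
Let $\mathfrak a$ be a finite-dimensional space of smooth vector fields on $O$
which contains the $\sigma_j$ and is stable under all the maps $g_*$, $g\in G$.
If these maps are uniformly bounded on $\mathfrak a$, then $\g$ is of compact
type.
\end{lemma}

\begin{proof}
The maps $g_*$ form a relatively compact subgroup of $GL(\mathfrak a)$, so they
preserve a scalar product. Differentiating $(e^{r\sigma_j})_*$ at $r=0$ shows
that $\ad\sigma_j$ preserves $\mathfrak a$ and is skew-symmetric. Hence
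$\g\subset\mathfrak a$. Commutators of skew-symmetric maps are skew-symmetric,
so $\ad Y$ is skew-symmetric on $\g$ for every $Y\in\g$.
\end{proof}

Define
\[
d_G(y,z)=\sup_{g\in G}|g(y)-g(z)|\in[\,|y-z|,\infty\,].
\]
This function is $G$-invariant and satisfies the triangle inequality.

\begin{prop}\label{mz}
Assume $\mathrm{(H2)}$, and suppose that $G$ is uniformly equicontinuous on
$M$:
\begin{equation}\label{equi}
\lim_{\delta\to0}\ \sup\{d_G(y,z):y,z\in M,\ |y-z|\le\delta\}=0 .
\end{equation}
Then $\g$ is of compact type.
\end{prop}

\begin{proof}
Since $M$ is connected, \eqref{equi} shows that $d_G$ is a finite metric on
$M$. It defines the usual topology, and its closed balls are compact. Its
isometry group $L$ contains the restrictions of the elements of $G$, so it is
transitive. We now use the theorem of Montgomery and Zippin (\cite{mz},
Section~6.3): if a metric space with compact closed balls is homeomorphic to a
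connected manifold and has a transitive isometry group, then this group is a
Lie group for the topology of uniform convergence on compact sets. Thus $L$ is
a Lie group.

Let $\mathfrak a$ be the set of restrictions to $M$ of those $C_b^\infty$
fields which are tangent to $M$ and whose flows preserve $d_G$ on $M$. It
contains the $\sigma_j$. It is stable under each $g_*$, since the derivatives
of $g$ and $g^{-1}$ are bounded. By Trotter's formula
\[
e^{r(Y+Y')}=\lim_{k\to\infty}\bigl(e^{rY/k}\circ e^{rY'/k}\bigr)^k,
\]
which holds locally uniformly, $\mathfrak a$ is a vector space. The flow of
$Y\in\mathfrak a$ is a continuous one-parameter subgroup of $L$, so it has a
generator $\iota(Y)$ in the Lie algebra of $L$. The map $\iota$ is injective.
It is linear, because Trotter's formula also holds in $L$. Hence
$\dim\mathfrak a<\infty$.

Give $\mathfrak a$ the norm $\sup_M|Y|$, and put
\[
p(Y)=\sup\{d_G(e^{rY}y,y):|r|\le1,\ y\in M\}.
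\]
Then $p(g_*Y)=p(Y)$ for $g\in G$, and $p(Y)\to0$ as $Y\to0$ by \eqref{equi}.
The function $p$ is lower semicontinuous and positive away from $0$. It is
therefore bounded below on the unit sphere by some $\delta>0$. Since
$p(\lambda Y)\ge p(Y)$ for $\lambda\ge1$, the set $\{p<\delta\}$ lies in the
unit ball. It is thus a bounded invariant neighbourhood of $0$, and
Lemma~\ref{bounded} applies.
\end{proof}

\section{Proofs of the main results}\label{proofs}

For a fixed $t\in[0,T)$ we split the noise into a prediction and an
innovation, as in \cite{h}:
\[
B^H=\bar B+R,\qquad\bar B_u=\int_0^{u\wedge t}K_H(u,s)\dd W_s .
\]
The process $\bar B$ is $\F_t$-measurable. The process $R$ vanishes on $[0,t]$
and is independent of $\F_t$. Their increments have smaller variances than
those of $B^H$. So both are Gaussian elements of the separable space
$\mathcal C$, the closure in $C^\beta$ of the smooth paths starting from $0$.
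Their Cameron--Martin spaces are $\mathcal K_H(L^2(0,t))$ and
$\mathcal K_H(L^2(t,T))$, with the norm $\|\cdot\|_H$. The measure $\PP_x^t$ is
the law of $X(w+R)$, evaluated at $w=\bar B$.

Every $h=\mathcal K_H\rho$ is absolutely continuous, and
\begin{equation}\label{var}
\int_s^u|h'_r|\dd r\le(u-s)^H\|h\|_H .
\end{equation}
Indeed, if $|\phi|\le\1_{[s,u]}$, then $\int\phi\cdot h'\dd r$ is the
covariance of $\int\phi\cdot\mathrm dB^H$ and $\int\rho\cdot\mathrm dW$. The
variance of the first integral is at most
$H(2H-1)\int_s^u\int_s^u|r-r'|^{2H-2}\dd r\dd r'=(u-s)^{2H}$.

\subsection{From the algebraic condition to the inequalities}

\begin{proof}[Proof of $\mathrm{(a)\Rightarrow(b)\Rightarrow(d)}$ and of
\eqref{constant}]
Proposition~\ref{lip} and \eqref{var} show that (a) implies (b). A Gaussian
measure satisfies $T_2(1)$ for its Cameron--Martin distance \cite{fu}, and its
image under a $K$-Lipschitz map satisfies $T_2(K^2)$ (\cite{dgw}, Lemma~2.1;
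\cite{r}, Lemma~4.1). Applying this to the law of $R$ and the map
$X(w+\cdot\,)$ shows that (b) implies (d). If $h\in\mathcal K_H(L^2(t,T))$,
then $h'=0$ on $[0,t]$. Under (a), the Lipschitz constant is therefore at most
$Ke^{\Lambda(T-t)}(T-t)^H$, which gives \eqref{constant}.
\end{proof}

\begin{proof}[Proof of $\mathrm{(d)\Rightarrow(e)}$]
This is the linearization argument of \cite{ov}. Let $\mu$ satisfy $T_2(C)$.
Put $\Phi(\gamma)=\varphi(\gamma_{s_1},\dots,\gamma_{s_k})$ and
$S=\sum_i|\nabla_i\varphi|$. Then
$|\Phi(\gamma')-\Phi(\gamma)|\le S(\gamma)d_\infty(\gamma,\gamma')
+c\,d_\infty(\gamma,\gamma')^2$. For
$\nu=(1+\eps(\Phi-\mu(\Phi)))\mu$ we get
\[
\eps\Var_\mu\Phi\le\|S\|_{L^2(\mu)}W_2(\mu,\nu)+c\,W_2(\mu,\nu)^2 .
\]
Since $2\mathbf H(\nu|\mu)=\eps^2\Var_\mu\Phi+O(\eps^3)$, letting $\eps\to0$
gives $P(C)$.
\end{proof}

\begin{proof}[Proof of $\mathrm{(b)\Rightarrow(c)\Rightarrow(e)}$]
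The first implication is immediate. Assume (c), fix $t\in(0,T)$, and evaluate
$\Phi$ and $S$ at $X$. By \cite{hn,ns}, the It\^o map is Fr\'echet
differentiable, and $\Phi$ has a square-integrable Malliavin derivative
$D\Phi$ with respect to $W$, which represents its derivatives in the directions
$\mathcal K_H\rho$. For $A\in\F_t$, take
$\rho_s=\1_A\1_{\{s>t\}}\E(D_s\Phi|\F_s)$. The Clark--Ocone formula gives
\[
v:=\E[\1_A\Var(\Phi|\F_t)]=\E\int_0^T|\rho_s|^2\dd s
=\E\int_0^TD_s\Phi\cdot\rho_s\dd s .
\]
By the Cauchy--Schwarz inequality, Fatou's lemma and (c),
\[
v\le\E\Bigl[\1_AS\liminf_{\eps\downarrow0}\eps^{-1}
d_\infty\bigl(X(B^H+\eps\mathcal K_H\rho),X(B^H)\bigr)\Bigr]
\le\bigl(\E[\1_AS^2]\bigr)^{1/2}(Cv)^{1/2}.
\]
Hence $\Var(\Phi|\F_t)\le C\,\E(S^2|\F_t)$ almost surely. It suffices to check
$P(C)$ on a countable dense family of functions and times, so (e) follows.
\end{proof}

\subsection{From the Poincar\'e inequality to the algebraic condition}

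We now assume (H1), (H2) and (e), and we fix the corresponding $t$ and $C$. For
$y\in M$ and $\ell\in L^1(t,T;\R^m)$, let $Z^{y,\ell}$ be the solution on
$[t,T]$ which starts from $y$ and is driven by $R+\int_t^\cdot\ell_s\dd s$. We
write $Z^y$ for $Z^{y,0}$.

\begin{lemma}\label{all}
The law of $Z^{y,\ell}$ satisfies $P(C)$ for every $y\in M$ and every
$\ell\in L^1(t,T;\R^m)$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of pairs $(y,\ell)$ for which this holds. The
property $P(C)$ is preserved under weak convergence, so $\mathcal S$ is closed
in $M\times L^1$. For the same reason, the set of $w\in\mathcal C$ for which
the law of $X(w+R)$ satisfies $P(C)$ is closed. By (e) it contains the support
of $\bar B$, and hence the Cameron--Martin space of $\bar B$. Thus
\begin{equation}\label{inS}
\bigl(X_t(h),\,h'|_{[t,T]}\bigr)\in\mathcal S
\qquad\text{for every }h\in\mathcal K_H(L^2(0,t)).
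\end{equation}

The two components in \eqref{inS} are determined by the same $h$. We separate
them by perturbing $h$ near time $0$. Let $k=\mathcal K_H\rho$ be defined on
$[0,\infty)$, with $\rho\in C_c^\infty(0,\infty)$ and $k'\in L^1(0,\infty)$.
Put $k_\eps=k(\cdot/\eps)$. By the homogeneity of $K_H$, the path $k_\eps$
belongs to $\mathcal K_H(L^2(0,t))$ for small $\eps$. Let $x_k$ be the limit at
infinity of the solution of $z'=\sum_j\sigma_j(z)(k^j)'$, $z_0=x$.

On $[0,\sqrt\eps]$ the variation of $s\mapsto(s,h_s)$ tends to $0$. On
$[\sqrt\eps,T]$ the variation of $k_\eps$ tends to $0$. Gronwall's lemma on
these two intervals gives $X_t(h+k_\eps)\to\Theta_h(x_k)$, where $\Theta_h$ is
the flow from time $0$ to time $t$ driven by $h$. Applying \eqref{inS} to
$h+k_\eps$ and letting $\eps\to0$, we find
\[
\bigl(\Theta_h(x_k),\,h'|_{[t,T]}\bigr)\in\mathcal S .
\]
Every point of $M=Gx$ is reached from $x$ by a compactly supported step
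control, and the endpoint depends continuously on the control in
$L^1(0,\infty)$. By Lemma~\ref{dense}(ii), the points $x_k$ are dense in $M$.
Since $\Theta_h$ is a homeomorphism of $M$, the set $\mathcal S$ contains
$M\times\{h'|_{[t,T]}\}$. Lemma~\ref{dense}(i) completes the proof.
\end{proof}

Consider a family $(Q_y)_{y\in M}$, where $Q_y$ is a non-empty compact convex
symmetric subset of the unit ball of $T_yM$. For a smooth function $f$, put
$|\mathrm df|_Q(y)=\max_{v\in Q_y}\mathrm df(y)v$. We call the family
\emph{admissible} if $Dg(y)Q_y=Q_{g(y)}$ for all $g\in G$ and $y\in M$, and if
\begin{equation}\label{adm}
\Var f(Z^y_u)\le C\,\E\,|\mathrm df|_Q(Z^y_u)^2,
\qquad y\in M,\ u\in(t,T),\ f\in C_c^\infty(M).
\end{equation}
The invariance implies that $Q_z=A_y(z)Q_y$ for $z$ near $y$, with $A_y$ as in
\eqref{section}.

\begin{lemma}\label{Qadm}
The following family is admissible:
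\begin{equation}\label{Q}
Q_y=\{v\in T_yM:\ |Dg(y)v|\le1\text{ for all }g\in G\}.
\end{equation}
\end{lemma}

\begin{proof}
Invariance follows from the chain rule. Let $g_1=\mathrm{id},g_2,\dots$
enumerate the products of flows $e^{r\sigma_j}$ with rational times. Let
$Q^n_y$ be defined as in \eqref{Q}, with only $g_1,\dots,g_n$. Then $Q^n_y$
decreases to $Q_y$, so $|\mathrm df|_{Q^n}$ decreases to $|\mathrm df|_Q$. By
dominated convergence, it is enough to prove \eqref{adm} for each $Q^n$.

Since $G$ is a group, there are a piecewise linear path
$\gamma:[0,1]\to\R^m$ and times $s_1,\dots,s_n$ such that the driftless flow
driven by $\gamma$ equals $g_i$ at time $s_i$. Define
\[
\ell_\eps(s)=\eps^{-1}\gamma'\bigl((s-u)/\eps\bigr)\1_{[u,u+\eps]}(s).
\]
After the change of time $s\mapsto u+\eps s$, the contributions of $R$ and of
the drift tend to $0$ in $1/\beta$-variation. Hence
$Z^{y,\ell_\eps}_{u+\eps s_i}\to g_i(Z^y_u)$ almost surely. Let
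$\Gamma=(g_1,\dots,g_n)$, a closed embedding of $M$ into $(\R^d)^n$. Equip
$(\R^d)^n$ with the norm $\max_i|v_i|$, and denote the dual norm by
$\|\cdot\|_*$. Lemma~\ref{all} gives, in the limit,
\begin{equation}\label{graph}
\Var\varphi(\Gamma(Z_u^y))\le C\,\E\,\|\mathrm d\varphi(\Gamma(Z^y_u))\|_*^2,
\qquad\varphi\in C_c^\infty((\R^d)^n).
\end{equation}

It remains to choose $\varphi$. Let $f\in C_c^\infty(M)$ and $\delta>0$. At each
$z\in M$, the Hahn--Banach theorem gives a covector $\xi$ with
$\xi\circ D\Gamma(z)=\mathrm df(z)$ and $\|\xi\|_*=|\mathrm df|_{Q^n}(z)$.
There is a smooth local extension of $f\circ\Gamma^{-1}$ whose differential at
$\Gamma(z)$ is $\xi$. At the nearby points of $\Gamma(M)$, its differential has
norm at most $|\mathrm df|_{Q^n}+\delta$. Cover
$\Gamma(\operatorname{supp}f)$ by the domains of finitely many such extensions
$\varphi_i$. Take subordinate cutoffs $\chi_i\ge0$ whose sum is at most $1$,
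and equal to $1$ near $\Gamma(\operatorname{supp}f)$. Put
$\varphi=\sum_i\chi_i\varphi_i$. On $\Gamma(M)$ we have
$\sum_i\varphi_i\,\mathrm d\chi_i=(f\circ\Gamma^{-1})\sum_i\mathrm d\chi_i=0$.
Therefore
\[
\varphi\circ\Gamma=f,\qquad
\|\mathrm d\varphi\|_*\circ\Gamma\le|\mathrm df|_{Q^n}+\delta .
\]
Insert $\varphi$ in \eqref{graph} and let $\delta\to0$.
\end{proof}

A priori, the sets \eqref{Q} could be reduced to $\{0\}$. The next lemma shows
that they are large enough. Its proof uses only (H1), (H2) and admissibility,
which will allow us to apply it to limits of translated coefficients.

\begin{lemma}\label{bracket}
If $(Q_y)$ is any admissible family, then the spaces
$E_y=\operatorname{span}Q_y$ form a smooth bracket-generating distribution on
$M$.
\end{lemma}

\begin{proof}
Since $E_z=A_y(z)E_y$, the distribution is smooth and of constant rank. Let
$\bar E$ be spanned by its local smooth sections and their iterated brackets.
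Then $\bar E$ is $G$-invariant, so it has constant rank, and it is involutive.

Suppose that $\bar E\ne TM$. By H2(b), there exist $y$ and $j$ with
$\sigma_j(y)\notin\bar E_y$. Frobenius' theorem gives $f\in C_c^\infty(M)$ such
that $\sigma_jf(y)\ne0$ and $\mathrm df$ vanishes on $\bar E$ over a
neighbourhood $U$ of $y$. Take $u=t+\tau$ and let $\tau\to0$. By \eqref{young},
\[
f(Z^y_u)=f(y)+\sum_i\sigma_if(y)R^i_u+O(\tau)\qquad\text{in }L^2 .
\]
The variables $R^i_u$ are independent. Their variance is at least
$c\,\tau^{2H}$, because $K_H(u,s)\ge c_H(u-s)^\alpha/\alpha$. As $H<1$, we get
$\Var f(Z^y_u)\ge c'\tau^{2H}$ for small $\tau$. On the other hand,
$|\mathrm df|_Q$ is bounded and vanishes on $U$. Thus \eqref{young} also gives
\[
\E\,|\mathrm df|_Q(Z_u^y)^2\le c\,\E|Z^y_u-y|^4=O(\tau^{4\beta})=o(\tau^{2H}).
\]
This contradicts \eqref{adm}.
\end{proof}

\begin{proof}[Proof of $\mathrm{(e)\Rightarrow(a)}$]
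By Proposition~\ref{mz}, it suffices to prove \eqref{equi}. Let $(Q_y)$ be the
family \eqref{Q}. If a piecewise smooth curve has its velocity in $Q$, then its
image under any $g\in G$ has speed at most $1$. So the $d_G$-distance between
its endpoints is at most its duration.

Fix $y\in M$ and a basis $v_1,\dots,v_q$ of $E_y$ contained in $Q_y$. The local
fields $U_i(z)=A_y(z)v_i$ take their values in $Q$, and they are
bracket-generating by Lemmas~\ref{Qadm} and \ref{bracket}. By \eqref{chow},
$d_G(y,z)\to0$ as $z\to y$. If $M$ is compact, this proves \eqref{equi}.

Let now $M=\R^d$, and suppose that \eqref{equi} fails. Then there exist
$\eps>0$, points $y_k$ and vectors $z_k\to0$ such that
\begin{equation}\label{contra}
d_G(y_k,y_k+z_k)>\eps .
\end{equation}
Consider the translated coefficients $b^k=b(y_k+\cdot\,)$ and
$\sigma^k_j=\sigma_j(y_k+\cdot\,)$. The family $Q^{(k)}_z=Q_{y_k+z}$ is
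admissible for them. Along a subsequence, the coefficients converge in
$C^\infty_{\rm loc}$ to a system which satisfies (H1) and (H2), and the sets
$Q^{(k)}_0$ converge for the Hausdorff distance.

Given $y$, carry out the construction \eqref{section} for the limit system, and
use the same products of flows for the $k$th system. By the inverse function
theorem, the resulting maps $A^k_y$ are defined, for large $k$, on a fixed
neighbourhood of $y$. They converge there in $C^\infty$ to $A_y^\infty$. Since
$Q^{(k)}_z=A^k_y(z)Q^{(k)}_y$, convergence of the sets $Q^{(k)}_z$ at one point
of this neighbourhood implies locally uniform convergence on all of it. By
connectedness, $Q^{(k)}$ converges locally uniformly on $\R^d$ to a continuous
family $Q^{(\infty)}$. The invariance passes to the limit. So does \eqref{adm},
by the continuity of solutions in the coefficients and dominated convergence.
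Thus $Q^{(\infty)}$ is admissible for the limit system, and
Lemma~\ref{bracket} applies to it.

Choose $v^k_i\in Q_0^{(k)}$, $1\le i\le q$, converging to a basis of
$\operatorname{span}Q_0^{(\infty)}$. Near $0$, the fields
$U^k_i(z)=A^k_0(z)v^k_i$ take their values in $Q^{(k)}$ and converge in
$C^\infty$ to a bracket-generating family. Let $\Psi$ and $r^*$ be given by
\eqref{chow} for this limit family at $0$, with $\sum_i|r_i^*|$ less than
$\eps$ and small enough for the curves to stay in the common domain. Let
$\Psi^k$ be the same product of flows for the fields $U^k_i$. Then
$\Psi^k\to\Psi$ in $C^1$ near $r^*$. For large $k$, the image under $\Psi^k$ of
a small ball around $r^*$ therefore contains a neighbourhood of $0$ which does
not depend on $k$. Hence $y_k$ is joined to $y_k+z_k$ by a curve with velocity
in $Q$ and duration less than $\eps$. This contradicts \eqref{contra}, and
Theorem~\ref{th1} is proved.
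\end{proof}

\subsection{The Lamperti transform and equations without drift}

\begin{proof}[Proof of Theorem~\ref{th2}]
We prove that (a) implies (f) by an averaging argument, familiar from Newman's
theorem on periodic transformations \cite{new}. If $\g$ is of compact type,
then $\mathfrak k=[\g,\g]$ is the Lie algebra of a compact simply connected
group $\mathsf K$. The fields of $\mathfrak k$ are complete, so they integrate
to a smooth action of $\mathsf K$ on $\R^d$ \cite{p}. They are bounded, and
$\mathsf K$ is the image of a bounded set under the exponential map. Hence
$|k\cdot y-y|$ is bounded uniformly in $k\in\mathsf K$ and $y$. Define
\[
\Pi(y)=\int_{\mathsf K}k\cdot y\dd k ,
\]
where $\mathrm dk$ is the normalized Haar measure. This smooth map is at
bounded distance from the identity, so it is onto by Brouwer's theorem. By
Sard's theorem, $D\Pi(y)$ is invertible for some $y$. Since $\Pi$ is constant on
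the orbits of $\mathsf K$, all the fields of $\mathfrak k$ vanish at this
point. The ideal $\mathfrak k$ is stable under the maps $g_*$, and $G$ is
transitive. Hence $\mathfrak k=0$, which is (f).

Assume (f). The elements of $\g$ are then $G$-invariant, so an element which
vanishes at one point vanishes everywhere. Thus $\dim\g=d$. Let $Y(y)$ be the
matrix whose columns are a basis of $\g$. By H2(b), $Y^{-1}$ is bounded. Its
rows are closed one-forms, because the columns of $Y$ commute. So $Y^{-1}=DF$
for a smooth map $F$. Since $DF$ and its inverse are bounded, Hadamard's
theorem shows that $F$ is a bi-Lipschitz diffeomorphism. The vectors
$DF\,\sigma_j$ are constant and $DF\,b\in C^\infty_b$. This is (g).

Under (g), $F(X)$ solves an equation with additive noise and Lipschitz drift,
and Gronwall's lemma gives (h), as in \cite{s}. Finally, \eqref{var} gives
$\|h\|_\beta\le T^{H-\beta}\|h\|_H$, so (h) implies (b).
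\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
If $\g$ is of compact type, then (b) follows from Proposition~\ref{lip} and
\eqref{var}. Conversely, assume (b), and let $y\in O$ and $g\in G$. Choose a
piecewise linear path $w$ which drives $x$ to $y$ on $[0,T/3]$, is constant on
$[T/3,2T/3]$, and has flow $g$ on $[2T/3,T]$. Let $h=\chi e_j$, where $\chi$ is
a fixed smooth function equal to $0$ on the first interval and to $1$ on the
last. Smooth paths which vanish near $0$ belong to $\mathcal H_H$, and
$X_T(w+\eps h)=g(e^{\eps\sigma_j}y)$. Hence
$|Dg(y)\sigma_j(y)|\le K\|h\|_H$. In other words, the set of fields
\[
\Sigma=\{\pm g_*\sigma_j:\ g\in G,\ 1\le j\le m\}
\]
is uniformly bounded on $O$.

By the orbit theorem, $\Sigma(y)$ is a bounded symmetric set which spans
$T_yO$. It is contained in a unique centred ellipsoid of minimal volume. These
ellipsoids define a $G$-invariant Riemannian metric on $O$, which is smooth by
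\eqref{section}. The elements of $\Sigma$ are Killing fields of length at most
$1$. The Killing fields of a connected manifold form a finite-dimensional
space, so $\mathfrak a=\operatorname{span}\Sigma$ is finite-dimensional. The
supremum of the Riemannian length is a $G$-invariant norm on $\mathfrak a$, and
Lemma~\ref{bounded} shows that $\g$ is of compact type. (This last step is a
known property of bounded Killing fields; see \cite{xn}.)

If $\g$ is abelian, then $X_s(w)=\exp(\sum_j(w^j_s-w_0^j)\sigma_j)(x)$ as in
\cite{doss,su2}, and (h) follows because the $\sigma_j$ are bounded.
Conversely, assume (h). Then (b) holds, so $\g$ is of compact type. Suppose
that $[\sigma_i,\sigma_j]\ne0$ on $O$. The map $\mathsf A=\ad\sigma_i$ is
skew-symmetric and $\mathsf A\sigma_j\ne0$. So, for some $\omega>0$, the field
$\sigma_j$ has a non-zero orthogonal projection $Y$ on
$\ker(\mathsf A^2+\omega^2)$. Choose $y\in O$ with $Y(y)\ne0$.

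Let $w$ drive $x$ to $y$ on $[0,T/3]$, with $w'=\lambda e_i$ on $[T/3,2T/3]$
and $w'=-\lambda e_i$ on $[2T/3,T]$. Let
$h'_s=\cos(\lambda\omega(s-T/3))e_j$ on the middle interval, and $h'=0$
elsewhere. Then $\|h\|_\beta=O(\lambda^{\beta-1})$ as $\lambda\to\infty$. For
$0\le r\le T/3$, the flow from time $T/3+r$ to time $T$ is
$e^{-\lambda r\sigma_i}$, and it acts on $\g$ as $e^{\lambda r\mathsf A}$. By
\eqref{duhamel}, the derivative of $X_T$ in the direction $h$ is
\[
\int_0^{T/3}\cos(\lambda\omega r)\,
\bigl(e^{\lambda r\mathsf A}\sigma_j\bigr)(y)\dd r
\ \xrightarrow[\lambda\to\infty]{}\ \frac T6\,Y(y)\ne0 .
\]
This contradicts (h).
\end{proof}

\section{A remark on the scope of the results}\label{scope}

The necessity in Theorem~\ref{th1} requires a non-trivial past, since
Lemma~\ref{all} is not available for $t=0$. When (a) fails, the theorem says
that the best constant in $T_2$ for $\PP^t_x$ is not essentially bounded, for
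every $t\in(0,T)$. It does not say that the unconditional law $\PP^0_x$ fails
to satisfy $T_2$. It does show that such an inequality cannot be obtained from
the coupling estimate (c).

The uniform metric is used in Lemma~\ref{Qadm}, where fast motions must be
visible. We make no claim of necessity for the $L^2$ metric. Finally, $T_2$
cannot be replaced by $T_1$ in (d): when $M$ is compact, all measures on its
path space satisfy $T_1$ with the same constant, by Pinsker's inequality.

\section*{Appendix: a density lemma}

Part (i) below is in the spirit of the approximation theorems for nonlocal
operators \cite{bu,dsv}. Part (ii) is what allows the initial point to be moved
without changing the prediction.

\begin{lemma}\label{dense}
Let $1/2<H<1$ and $0<t<T$.
\begin{enumerate}
\item[(i)] The restrictions to $[t,T]$ of the functions $(\mathcal K_H\rho)'$,
$\rho\in C_c^\infty(0,t)$, are dense in $L^1(t,T)$.
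\item[(ii)] The integrable functions of the form $(\mathcal K_H\rho)'$,
$\rho\in C_c^\infty(0,\infty)$, are dense in $L^1(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $m=1$. Let
$I^a\psi(u)=\Gamma(a)^{-1}\int_0^u(u-s)^{a-1}\psi(s)\dd s$. With
$\psi(s)=c_H\Gamma(\alpha)s^{-\alpha}\rho(s)$, we have
\[
(\mathcal K_H\rho)'(u)=u^\alpha I^\alpha\psi(u),
\]
and $\psi$ runs over the same test functions as $\rho$. Recall that
$0<\alpha<1/2$.

(i) Let $\phi\in L^\infty(t,T)$ annihilate all these restrictions. Then the
function
\[
s\mapsto\int_t^T(u-s)^{\alpha-1}u^\alpha\phi(u)\dd u
\]
is smooth on $(-\infty,t)$ and vanishes on $(0,t)$. Its derivatives at $0$
give $\int_t^Tu^{2\alpha-1-k}\phi(u)\dd u=0$ for all integers $k\ge0$.
Polynomials in $1/u$ are dense in $C[t,T]$, so $\phi=0$. The Hahn--Banach
theorem gives (i).

(ii) The functional $f\mapsto\int u^{-\alpha}f(u)\dd u$ on
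$C_c^\infty(0,\infty)$ is not continuous for the $L^1$ norm. Its kernel is
therefore dense in $L^1(0,\infty)$, and it suffices to approximate a function
$f$ in this kernel. Put $\theta=I^{1-\alpha}(u^{-\alpha}f)$. This function is
smooth, vanishes near $0$, and satisfies $u^\alpha I^\alpha\theta'=f$. The
vanishing integral gives $\theta(s)=O(s^{-\alpha-1})$ and
$\theta'(s)=O(s^{-\alpha-2})$ at infinity.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For
large $N$, put $\eta=\theta\,\chi(\cdot/N)$ and
$\psi=(\theta-\eta)'\in C_c^\infty(0,\infty)$. Then
\[
f-u^\alpha I^\alpha\psi=u^\alpha I^\alpha\eta' ,
\]
and the right-hand side vanishes for $u\le N$. The function $\eta$ satisfies
the same bounds as $\theta$, uniformly in $N$. For $u\ge N$, split the integral
defining $I^\alpha\eta'(u)$ at $u/2$, and integrate by parts on $[0,u/2]$. This
gives
\[
|I^\alpha\eta'(u)|\le c\,u^{-2}+c\,u^{\alpha-2}\int_N^\infty|\eta(s)|\dd s
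\le c'N^{-\alpha}u^{\alpha-2}.
\]
Since $2\alpha<1$, we conclude that
\[
\|f-u^\alpha I^\alpha\psi\|_{L^1}\le c'N^{-\alpha}\int_N^\infty u^{2\alpha-2}\dd u
=O(N^{\alpha-1}),
\]
which tends to $0$.
\end{proof}

\end{document}
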